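# A Short Proof of Consistency for the Latent-Aware BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal mixture model, each variable follows a mixture of linear regressions on its causes, with one Gaussian noise variance per variable. Mameche, Kalofolias and Vreeken score such models with a latent-aware BIC. They state that, for generic coefficients, it almost surely prefers the true structure to one with a wrong sink or a missing edge at a mixed variable. We give a short, self-contained proof for a correctly specified true structure and exact likelihood maximisation. One determinant identity excludes both alternatives, and the strong law of large numbers turns this into a linear gap in score. The parameters need not be bounded. With one further lemma, which uses general empirical process tools, we obtain almost sure consistency in the sense of Chickering. If the observed distribution is also faithful to the true graph, the best-scoring graph generically lies in the true Markov equivalence class. This last conclusion can fail when variables share a latent label.

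## 1 Introduction

A cause can act differently in different parts of a population, and the data rarely record which part an observation comes from. Mameche et al. [2025] model this by letting a latent label select the regression coefficients of each variable, and they learn the graph with a BIC computed from mixture likelihoods. Their main guarantee is *local consistency* (their Theorem B.2): the true structure eventually outscores one with the wrong sink and one with a missing edge. From it they deduce that the score is a *consistent scoring criterion* (their Lemma 3.3).

Their argument treats the two alternatives separately and draws on the asymptotics of maximum likelihood and of the BIC. The classical theory of the BIC, however, concerns regular models, and mixtures are singular. We show that local consistency needs none of this theory. The reason is visible for two variables. If $X\sim N(0,1)$ and $Y=\beta_ZX+N(0,\sigma^2)$, then in the $k$-th Gaussian component of the joint density the coefficient of $-x^2/2$ is $1+\beta_k^2/\sigma^2$. If $X$ has no children, this coefficient is the same in all components. Hence, when $|\beta_1|\ne|\beta_2|$, neither reversing nor deleting the edge can reproduce the distribution.

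**Contributions.** Section 3 turns this observation into a complete proof of local consistency. It needs no convergence of estimators, no comparison of parameter counts and no case distinction. It covers every DAG that lacks a true edge into the mixed variable. Section 4 proves global consistency, which also requires comparing two models that both contain the truth. Section 5 describes the limits of these guarantees.

## 2 Preliminaries

We begin by fixing the model, the score and the hypotheses to be compared.

### 2.1 Causal Mixture Models

A *structural hypothesis* $H$ on $X_1,\dots,X_n$ consists of a DAG with parent sets $\mathrm{Pa}_j$ and of component numbers $K_j\le K_{\max}$. Its model $\mathcal M(H)$ consists of the densities

$$
q_\theta(x)=\prod_{j=1}^n\ \sum_{k=1}^{K_j}\gamma_{jk}\,\varphi_{\sigma_j}\!\big(x_j-\beta_{jk}\cdot(1,x_{\mathrm{Pa}_j})\big). \tag{1}
$$

Here $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, $\gamma_j$ is a probability vector, $\sigma_j>0$, and the $\beta_{jk}$ are arbitrary. A node is *mixed* if $K_j\ge2$. For regressions without intercepts, drop the constant $1$ and give parentless nodes a single component. The arguments of Sections 3 and 4 stay the same.

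Multiplying out (1) gives a finite mixture of nondegenerate Gaussians, with one component for each choice of labels. The components of positive weight are determined by the density, because distinct Gaussian densities are linearly independent [Yakowitz and Spragins, 1968]. To see this, restrict a linear relation to a generic line, on which any two exponents differ by a nonconstant polynomial. One density then dominates all the others at infinity, so its coefficient vanishes, and we repeat.

### 2.2 The Latent-Aware BIC

Let $x^{(1)},x^{(2)},\dots$ be i.i.d. with density $p$, and let $\mathbb E$ denote expectation under $p$. On $r$ observations the score is

$$
\mathrm{BIC}(H)=\sup_{q\in\mathcal M(H)}\sum_{t\le r}\log q(x^{(t)})-\frac{d(H)}2\log r,\qquad d(H)=\sum_jK_j(|\mathrm{Pa}_j|+2). \tag{2}
$$

Larger scores are better. A DAG receives the best score among its finitely many choices of component numbers. We write

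$$
L_r(H)=\sup_{q\in\mathcal M(H)}\sum_{t\le r}\log\frac qp(x^{(t)}),
$$

and note that $L_r(H)\ge0$ whenever $p\in\mathcal M(H)$.

### 2.3 Structural Hypotheses

Local consistency concerns a true hypothesis $G$ and a mixed node $Y$. The first assumption spells out what it means for $G$ to be true. The second is the genericity condition of Mameche et al. [2025, Lemma B.1].

**Assumption 2.1 (Ground Truth).** $p\in\mathcal M(G)$.

**Assumption 2.2 (Generic Mixing).** The node $Y$ has $K\ge2$ components, all of positive weight. Given the other parameters, its coefficients $B=(\beta_1,\dots,\beta_K)$ are drawn from a Lebesgue density.

For a parent $X_i$ of $Y$, the *wrong sink* hypothesis makes $X_i$ an effect of $Y$, and the *missing edge* hypothesis deletes $X_i\to Y$. All we use about them is that neither contains the edge $X_i\to Y$.

## 3 Proof of Local Consistency

In this section we first show that a hypothesis without the edge $X_i\to Y$ cannot contain $p$. We then show that a hypothesis which does not contain $p$ loses likelihood at a linear rate.

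**Lemma 3.1 (Identifiability of Mixed Effects).** *Under Assumptions 2.1 and 2.2, the following holds for almost every $B$. If $p\in\mathcal M(H)$, then $H$ contains every edge of $G$ into $Y$ and gives $Y$ at least $K$ components.*

*Proof.* Fix a label of positive weight at each node of $G$ other than $Y$, and let $h$ be the product of the corresponding $n-1$ Gaussian factors. Let $b_k$ be the affine regression function with coefficients $\beta_k$. Varying the label of $Y$ gives $K$ components $g_k$ of $p$, and each is also a component of the expansion under $H$. Thus

$$
g_k(x)=h(x)\,\varphi_\sigma\big(y-b_k(x)\big)=\prod_j\varphi_{\tau_j}\big(x_j-c_{jk}(x)\big), \tag{3}
$$

where $c_{jk}$ is one of the regression functions of node $j$ under $H$, and $\tau_j$ does not depend on $k$.

Let $T$ be the set of nodes after $Y$ in a topological order of $H$, and let $\Omega_k$ be the Hessian of $-\log g_k$ in the coordinates $x_T$. On the right of (3), only the factors $j\in T$ involve $x_T$, and their residuals are a unit triangular function of $x_T$. Hence $\det\Omega_k=\prod_{j\in T}\tau_j^{-2}$ for every $k$.

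The middle of (3) gives $\Omega_k=A+\sigma^{-2}v_kv_k^\top$, where $v_k=\nabla_Tb_k$ and $A=-\nabla_T^2\log h$ does not involve $B$. The matrix $A$ is positive definite, since the factors of $h$ with $j\in T$ again have unit triangular residuals and the others add positive semidefinite terms. From $\det\Omega_k=(1+\sigma^{-2}v_k^\top A^{-1}v_k)\det A$ we get

$$
v_1^\top A^{-1}v_1=v_2^\top A^{-1}v_2 .
$$

If $T$ contains a parent of $Y$ in $G$, this is a nontrivial polynomial equation in $B$. Discard its null set of solutions for each of the finitely many such $T$. Discard also the null set on which two of the $\beta_k$ agree in some coordinate.

For the remaining $B$, the functions $b_k$ do not involve $x_T$. Integrate $x_T$ out of (3), take the logarithmic derivative in $y$, and subtract the resulting identities for $k$ and $l$. The term coming from $h$ cancels, leaving

$$
(b_k-b_l)/\sigma^2=(c_{Yk}-c_{Yl})/\tau_Y^2 .
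$$

So the $K$ functions $c_{Yk}$ are distinct, and $c_{Y1}-c_{Y2}$ involves every parent of $Y$ in $G$. ∎

To pass from distributions to samples, we first rule out vanishing variances.

**Lemma 3.2 (Variance Floor).** *For any Lebesgue density $p$ and any $H$ there is an $a>0$ such that, almost surely for all large $r$, the supremum in (2) is unchanged by requiring all $\sigma_j\ge a$.*

*Proof.* Consider a node with $K$ components and $m$ regressors, counting the constant. Let $e_{tk}$ be the residual of observation $t$ under component $k$. Split the sample into blocks of size $Km+1$. For each block, let $\xi$ be the smallest least-squares residual sum among its subsets of size $m+1$. The variables $\xi$ are i.i.d., and they are almost surely positive because $p$ is a density.

Whatever the coefficients, some $m+1$ observations in each block share a best-fitting component. The block therefore contributes at least $\xi$ to $\sum_t\min_ke_{tk}^2$. By the strong law there is an $a>0$ such that eventually $\sum_{t\le r}\min_ke_{tk}^2\ge a^2r$, for all coefficients at once. With $w_{tk}$ the posterior label probabilities, the log-likelihood $\ell$ of the node satisfies

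$$
\sigma\,\frac{\partial\ell}{\partial\sigma}=\sum_{t,k}w_{tk}\frac{e_{tk}^2}{\sigma^2}-r\ \ge\ r\Big(\frac{a^2}{\sigma^2}-1\Big).
$$

Thus $\ell$ increases in $\sigma$ on $(0,a]$. Take the smallest $a$ over the nodes. ∎

The next step is the covering argument of Wald [1949] and Kiefer and Wolfowitz [1956].

**Lemma 3.3 (Likelihood Gap).** *If $\mathbb E|\log p|<\infty$ and $p\notin\mathcal M(H)$, then $\limsup_rL_r(H)/r<0$ almost surely.*

*Proof.* By Lemma 3.2 we may take all $\sigma_j\ge a$. Make the parameter space compact by allowing $\sigma_j=\infty$ and by adding a sphere of directions at infinity for each $\beta_{jk}$. Define $q_\theta$ at the new points by deleting from (1) each term whose $\sigma_j$ or $\beta_{jk}$ is infinite.

Since $\varphi_\sigma(z)\le\min(1/\sigma,1/|z|)$, we have $q_\theta\le a^{-n}$, and $q_{\theta'}(x)\to q_\theta(x)$ as $\theta'\to\theta$ for almost every $x$. The exceptions lie on the finitely many hyperplanes where $(1,x_{\mathrm{Pa}_j})$ is orthogonal to an infinite $\beta_{jk}$.

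If a term of positive weight was deleted, then $\int q_\theta<1$. Otherwise $q_\theta\in\mathcal M(H)$. In both cases $q_\theta\ne p$, so the inequality $\log z<z-1$ for $z\neq1$ gives $\mathbb E\log(q_\theta/p)<0$. By monotone convergence, with integrable upper bound $\log(a^{-n}/p)$, every $\theta$ has an open neighbourhood $U$ such that

$$
\mathbb E\,\sup_{\theta'\in U\text{ finite}}\log(q_{\theta'}/p)<0 .
$$

Cover the parameter space by finitely many such $U$ and apply the strong law to each of these suprema. ∎

**Theorem 3.4 (Local Consistency).** *Under Assumptions 2.1 and 2.2, with probability one over $B$ and the data, every hypothesis $H$ that lacks an edge $X_i\to Y$ of $G$ satisfies*

$$
\liminf_{r\to\infty}\frac{\mathrm{BIC}(G)-\mathrm{BIC}(H)}r>0 .
$$

*In particular, $G$ eventually outscores the wrong sink and the missing edge, whatever component numbers they use.*

*Proof.* Lemma 3.1 gives $p\notin\mathcal M(H)$. As a finite Gaussian mixture, $p$ has $\mathbb E|\log p|<\infty$, so Lemma 3.3 gives $\limsup L_r(H)/r<0$. Meanwhile $L_r(G)\ge0$, and the penalties are $O(\log r)$. ∎

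**Remark 3.5 (Nuisance Variables).** Let $W$ be the variables other than $X_i$ and $Y$. Suppose that $G$ and $H$ agree on the nodes of $W$, and that these have all their parents in $W$. Then $W$ may have *any* Lebesgue density, and only $p(x_i,y\mid w)$ needs the form prescribed by $G$.

Indeed, the scores of $W$ cancel, and the proofs of Lemmas 3.2 and 3.3 apply to the two remaining factors. Here $\log p(x_i,y\mid w)$ is integrable, being bounded above by a constant and below by a quadratic in the Gaussian noise terms. Finally, $X_i$ is childless in $H$, so for each $w$ all components under $H$ have the same coefficient of $x_i^2$ in the exponent. Those of $p$ do not, as soon as $|\beta_{1i}|\ne|\beta_{2i}|$.

## 4 Proof of Global Consistency

We now turn to consistency in the sense of Chickering [2002]. It also requires that, of two hypotheses containing $p$, the one with fewer parameters wins. Theorem 3.4 does not address this comparison, so we show that overfitting gains only $o(\log r)$.

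We use two general results. Write $\|\cdot\|_m$ for the $L^m$ norm.

- **Finite VC dimension.** A family of subsets of Euclidean space defined by one formula in $+,\times,<,\exp$, with finitely many real parameters, has finite VC dimension [Wilkie, 1996; Laskowski, 1992].
- **Maximal inequality.** Let $\mathcal F$ be a pointwise measurable class whose subgraphs have finite VC dimension. Suppose that $|f|\le F$ and $\mathbb Ef^2\le\delta^2\le\mathbb EF^2<\infty$ for all $f\in\mathcal F$, and put $\lambda=\log(e\|F\|_2/\delta)$. Then, with $C$ depending only on the VC dimension,

$$
\Big\|\max_{r\le N}\sup_{f\in\mathcal F}\Big|\sum_{t\le r}\big(f(x^{(t)})-\mathbb Ef\big)\Big|\Big\|_9\le C\Big(\delta\sqrt{N\lambda}+\lambda\big\|\max_{t\le N}F(x^{(t)})\big\|_9\Big). \tag{4}
$$

For the first moment at $r=N$, (4) is Corollary 5.1 of Chernozhukov et al. [2014]. The Hoffmann-Jørgensen inequality [Ledoux and Talagrand, 1991, Theorem 6.20] gives the ninth moment, and Doob's inequality gives the maximum over $r$.

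**Lemma 4.1 (Gain from Overfitting).** *If $p$ is a finite mixture of nondegenerate Gaussians, then for every $H$, almost surely $L_r(H)\le\sqrt{\log r}$ for all large $r$.*

*Proof.* By Lemma 3.2 we consider only those $q\in\mathcal M(H)$ with all $\sigma_j\ge a$. Each Gaussian component of such a $q$ has covariance determinant at least $a^{2n}$, and so has density at most $a^{-n}$. Put

$$
u=q/p-1,\qquad f=\log(1+u/2),\qquad\psi(z)=\min(z^2,|z|),\qquad\Delta(q)=\mathbb E\psi(u)\le2 .
$$

For $u\ge-1$, elementary calculus gives

$$
\log(1+u)\le2f,\qquad f\le\frac u2-\frac{\psi(u)}{12},\qquad|f|\le\min\Big\{\sqrt{\psi(u)},\ \log\big(2+\psi(u)\big)\Big\}. \tag{5}
$$

We also have

$$
\psi(z_1+\dots+z_m)\le m^2\big(\psi(z_1)+\dots+\psi(z_m)\big). \tag{6}
$$

Let $N$ be a large power of two, $R=\log N$ and $S=\{|x|\le R\}$, so that $\mathbb P(S^c)\le N^{-2}$. For $s\ge1$ let $\mathcal Q_s=\{q:\Delta(q)\le s/N\}$; empty classes are ignored. Below, $C$ denotes varying constants that do not depend on $N$, $s$ or $q$.

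*Step 1: the class $\mathcal Q_s$ has a small envelope.* We claim that

$$
\Psi_s=1_S\sup_{q\in\mathcal Q_s}\psi(u)\quad\text{satisfies}\quad\mathbb E\Psi_s\le R^Cs/N. \tag{7}
$$

For $q\in\mathcal Q_s$ we have $\int_{S^c}q\le2\mathbb P(S^c)+\Delta(q)\le3s/N$. The components with at least half their mass outside $S$ thus have total weight at most $6s/N$. They contribute at most $Cs/N$ to $q$ at each point.

Any other component $g$ has its mean in $S$ and variance at most $CR^2$ in every direction. By the determinant bound, its variance is also at least $R^{-C}$ in every direction. So $\log g$ is a quadratic polynomial bounded by $R^C$ on $S$. Truncating the exponential series approximates $g$ on $S$ within $e^{-R}=1/N$ by a polynomial of degree at most $R^C$. The same holds for the components of $p$.

Let $V$ be the space of functions on $S$ of the form (polynomial of at most that degree)$/p$. It has dimension $J\le R^C$. We have shown that on $S$ each $u$ lies within $\eta=Cs/(Np)$ of some $v\in V$. Also $\mathbb E[1_S\psi(\eta)]\le\mathbb E[1_S\eta]\le R^Cs/N$. By (6), $v$ belongs to

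$$
V_s=\{v\in V:\ \mathbb E[1_S\psi(v)]\le R^Cs/N\},
$$

a compact neighbourhood of $0$ in $V$. Choose $v_1,\dots,v_J\in V_s$ with the largest absolute determinant. By Cramer's rule, every element of $V_s$ is a combination of these with coefficients in $[-1,1]$. Thus $|u|\le\eta+\sum_j|v_j|$ on $S$ for all $q\in\mathcal Q_s$, and (6) gives (7).

*Step 2: fluctuations over $\mathcal Q_s$ are small.* Let $s$ range over the numbers $2^k\sqrt R\le4N$ with $k\ge0$. Apply (4) to $\{f1_S:q\in\mathcal Q_s\}$, with $\delta^2=s/N$ and $F=\delta+\sup|f|1_S$. This class is pointwise measurable by continuity in $\theta$. Its VC dimension is bounded uniformly in $N$ and $s$, since one formula with parameters $(\theta,R)$ defines the subgraphs.

By (5) and (7), $\lambda\le C\log R\le C\log s$. Markov's inequality gives $\mathbb P(\max_{t\le N}\Psi_s(x^{(t)})>e^zR^Cs)\le e^{-z}$. Since $F\le2+\log(2+\Psi_s)$, it follows that $\|\max_tF(x^{(t)})\|_9\le C\log s$. The maximum $M_s$ on the left of (4) therefore satisfies

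$$
\|M_s\|_9\le C\big(\sqrt{s\log s}+\log^2s\big)\le Cs^{2/3},\qquad\mathbb P(M_s>s/48)\le Cs^{-3}.
$$

Outside an event of probability $CR^{-3/2}+1/N$, we thus have $M_s\le s/48$ for all $s$, and $x^{(t)}\in S$ for all $t\le N$. These probabilities are summable over powers of two. By Borel–Cantelli, both statements hold almost surely for all large $N$.

*Step 3: conclusion.* Let $N/2<r\le N$. Given $q$, take the smallest $s$ in our range with $q\in\mathcal Q_s$. Since $\mathbb Eu=0$ and $f\ge-1$, (5) gives $\mathbb E[f1_S]\le-\Delta(q)/12+N^{-2}$. Hence

$$
\frac12\sum_{t\le r}\log\frac qp(x^{(t)})\le\frac s{48}-\frac{r\Delta(q)}{12}+\frac1N .
$$

If $s>\sqrt R$, then $r\Delta(q)>s/4$ and the right side is at most $1/N$. Otherwise it is at most $\sqrt R/48+1/N$. Both bounds imply the claim. ∎

**Theorem 4.2 (Global Consistency).** *Let $p\in\mathcal M(G)$. Suppose that either (i) $p\notin\mathcal M(H)$, or (ii) $p\in\mathcal M(H)$ and $d(G)<d(H)$. Then almost surely $\mathrm{BIC}(G)>\mathrm{BIC}(H)$ for all large $r$.*

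*Proof.* Since $L_r(G)\ge0$,

$$
\mathrm{BIC}(G)-\mathrm{BIC}(H)\ge-L_r(H)+\tfrac12\big(d(H)-d(G)\big)\log r .
$$

Apply Lemma 3.3 in case (i) and Lemma 4.1 in case (ii). ∎

No genericity is needed here. The theorem carries over to scores of DAGs, where the dimension of a DAG is the least $d$ among its hypotheses that contain $p$.

**Corollary 4.3 (Recovery of the Equivalence Class).** *Suppose that Assumption 2.1 holds, that Assumption 2.2 holds at every mixed node, and that $p$ is faithful to the DAG of $G$. Almost surely, for all large $r$, every maximiser of (2) is Markov equivalent to $G$ and contains all edges of $G$ into mixed nodes.*

*Proof.* By Theorem 4.2, eventually every maximiser $H$ contains $p$ and has $d(H)\le d(G)$. For a hypothesis with edge set $E$,

$$
d=2n+|E|+\sum_j(K_j-1)(|\mathrm{Pa}_j|+2).
$$

By Lemma 3.1, $H$ contains all edges of $G$ into mixed nodes, and its last sum is at least that of $G$. So $H$ has no more edges than $G$.

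Every d-separation of $H$ is a conditional independence of $p$, and hence by faithfulness a d-separation of $G$. The skeleton of $H$ therefore contains that of $G$, and the edge count forces equality. For an unshielded triple, a set that separates the endpoints in $H$ does so in $G$ too. In either graph, the middle node is a collider exactly when it lies outside this set. The graphs thus share their skeleton and v-structures, so they are Markov equivalent [Verma and Pearl, 1990]. ∎

## 5 Implementation Considerations

Our results concern the exact score and its global maximiser. We do not claim that EM attains the supremum in (2), or that a greedy search finds the best graph.

Assumption 2.1 holds when different nodes have independent latent labels. Mameche et al. [2025] also allow shared labels, and aim to recover the graph of $X$ given these labels. The following example shows that Corollary 4.3 does not extend to that setting for the node-wise score (2).

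**Example 5.1 (Shared Label).** Let $X_j=\mu_{jZ}+\varepsilon_j$ for $j=1,2$, with one uniform label $Z\in\{1,2\}$, independent standard normal noise, and $\mu_{j1}\ne\mu_{j2}$. Given $Z$, the graph is empty.

With $p_j$ the marginal densities and $K_{\max}\ge2$, the graph $X_1\to X_2$ admits the densities $q_b=p_1(x_1)\,p_2(x_2-bx_1)$. The function $m(z)=\mathbb E[X_1\mid X_2=z]$ is a rescaled logistic curve, so $m'$ is nonzero and of constant sign. Integration by parts gives

$$
\frac d{db}\mathbb E\log q_b\Big|_{b=0}=-\int m\,p_2'=\int m'\,p_2\ne0 .
$$

Thus $\mathbb E\log q_b>\mathbb E\log q_0$ for some $b$. By Lemma 4.1, applied to each coordinate, the empty graph improves on the log-likelihood of $q_0$ by at most $2\sqrt{\log r}$. Almost surely, then, the spurious edge wins by a margin linear in $r$.

## 6 Related Work

**Causal mixtures.** The model, the score and the two consistency statements are due to Mameche et al. [2025], whose proof is the only earlier one we know. It shows that a generic mixture of regressions is not Gaussian. It then takes the wrong sink to have strictly smaller likelihood, and appeals to standard BIC asymptotics for the missing edge.

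Non-Gaussianity alone does not give that strict inequality. If $X\sim N(0,1)$ and $Y=\pm\rho X+N(0,1-\rho^2)$, with a random sign and $0<\rho<1$, then the joint density is symmetric in $x$ and $y$, and both directions fit exactly. Lemma 3.1 excludes such coincidences.

**Invariant variances.** Wang et al. [2018] orient edges using noise variances shared by two observed linear models. Ghoshal and Honorio [2019, Proposition 2] relate terminal vertices to invariant diagonal entries of the precision matrix. This is the closest precedent for Lemma 3.1, which uses principal minors and applies them to unobserved mixture components.

**BIC for mixtures.** Chickering [2002] relies on the result of Haughton [1988] for curved exponential families. For mixtures, Keribin [2000] and Gassiat and van Handel [2013] prove order consistency under regularity conditions and restrictions on the parameter set. Nguyen and Nguyen [2025] weaken the regularity conditions, keeping compact parameters and slightly enlarging the penalty.

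Our likelihood lemmas combine known devices. The grouping of observations in Lemma 3.2 follows Kiefer and Wolfowitz [1956] and Hathaway [1985]. In Lemma 4.1, averaging $q$ with $p$ and peeling over $s$ are standard [van de Geer, 2000], and local envelopes for VC classes appear in Giné and Koltchinskii [2006]. Ghosal and van der Vaart [2001] use Taylor truncation of Gaussian densities, and the basis of largest determinant is Auerbach's construction.

## 7 Conclusion

All components of a correctly specified causal mixture share their noise variances. For generic coefficients, this forces every model of the same distribution to keep the edges into mixed nodes, and local consistency then follows from the strong law. A finer likelihood bound is needed only to choose among models that all contain the truth.

## References

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42:1564–1597, 2014.

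D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 2013.

S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 2001.

A. Ghoshal and J. Honorio. Direct estimation of difference between structural equation models in high dimensions. arXiv:1906.12024, 2019. Later version with K. Bello.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.

R. J. Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Annals of Statistics*, 13, 1985.

D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16, 1988.

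C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66, 2000.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 1956.

M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 1992.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. Mameche, J. Kalofolias, and J. Vreeken. Causal mixture models: Characterization and discovery. In *NeurIPS*, 2025.

H. D. Nguyen and T. Nguyen. Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124, 2025.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 1949.

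Y. Wang, C. Squires, A. Belyaeva, and C. Uhler. Direct estimation of differences in causal graphs. In *NeurIPS*, 2018.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 1968.
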